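# On a nonlocal covering and exact relaxation for the conductivity equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the mapping that assigns to a conductivity tensor the boundary currents produced by finitely many voltages, in a smooth domain with connected boundary in dimension $d\ge2$. Its range is infinite-dimensional, and it need not satisfy the Lyusternik condition. Suppose that the tensor and the states are smooth near the boundary, and that the nontrivial combinations of the states and constants have finite order of vanishing there. We prove a distance estimate with any Hölder exponent below $1/2$, uniform over the interior perturbations that are small in the topology of homogenization. Exponents above $1/2$ are impossible in general. We deduce a relaxation theorem with no assumption on the voltages. A two-phase composite which, near the boundary, is smooth and lies strictly inside the optimal bounds can be approximated by ordinary two-phase bodies having exactly the same phase volumes and exactly the same currents for any given finite set of voltages.

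**Keywords:** nonlocal covering, abnormal point, control in coefficients, H-convergence, relaxation with equality constraints, neutral inclusions.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with connected $C^\infty$ boundary. For $0<a<b$, let $\mathcal M(a,b)$ be the set of measurable symmetric matrix fields $A$ on $\Omega$ with $aI\le A\le bI$. For a voltage $\varphi\in H^{1/2}(\partial\Omega)$, the *state* $u=\Pi_A\varphi$ and the *current* $\Lambda_A\varphi$ are defined by

$$\operatorname{div}(A\nabla u)=0,\qquad u|_{\partial\Omega}=\varphi,\qquad \langle\Lambda_A\varphi,\psi\rangle=\int_\Omega A\nabla u\cdot\nabla\Pi_A\psi\,dx .$$

Fix voltages $\varphi_1,\dots,\varphi_m$. We study the level sets of the mapping

$$F(A)=(\Lambda_A\varphi_1,\dots,\Lambda_A\varphi_m).$$

The equality $F(A)=F(A_0)$ prescribes $m$ functions on the boundary. It means that, in the $m$ given experiments, one body can replace the other without any change in the surrounding fields.

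For ordinary control systems with finitely many terminal equalities, Dmitruk (2005) showed that surjectivity of the derivative (the Lyusternik condition) gives a distance estimate on a whole weak-* neighborhood of a sliding mode. This lets one approximate a sliding mode with strictly positive weights by ordinary controls that satisfy the equalities exactly. He asked whether such estimates exist for PDE operators.

For our operator, sliding modes correspond to composite materials, and the weak-* topology corresponds to the *H-topology*. This is the weakest topology on $\mathcal M(a,b)$ in which the solution $z\in H^1_0$ of $\operatorname{div}(A\nabla z)=f$ depends weakly continuously on $A$ for every $f\in H^{-1}$. We use the following standard facts (Allaire, 2002, Ch. 1). The H-topology is compact and metrizable. H-limits are local, and convergence a.e. implies H-convergence. The mapping $A\mapsto\Pi_A\varphi$ is continuous into $L^2$, and $A\mapsto\Lambda_A\varphi$ is weakly continuous.

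Every value $g$ of $F$ satisfies the conservation and reciprocity laws

$$\langle g_j,1\rangle=0,\qquad \langle g_j,\varphi_i\rangle=\langle g_i,\varphi_j\rangle .$$

We call such $g$ *compatible*. Even within the compatible tuples, the range of $F'(A)$ need not be dense (Example 5.1).

Put $t(x)=\operatorname{dist}(x,\partial\Omega)$, $\Omega_\delta=\{x\in\Omega: t>\delta\}$ and $\Sigma_\delta=\partial\Omega_\delta$. A *collar* is a set $U=\{x\in\Omega: t<t_0\}$, where $t_0$ is so small that $t$ is a smooth normal coordinate on $\overline U$.

THEOREM 1.1 (on the nonlocal distance estimate) *Let $A_0\in\mathcal M(a,b)$ be $C^\infty$ on the closure of a collar $U$, and let $\varphi_j\in C^\infty(\partial\Omega)$. Assume that*

(V) *no nontrivial linear combination of $1,\Pi_{A_0}\varphi_1,\dots,\Pi_{A_0}\varphi_m$ vanishes to infinite order at a point of $\partial\Omega$.*

*Fix $0<\theta<1/2$ and an integer $l\ge0$. Then there exist an integer $N$, numbers $\varepsilon,L>0$, and an H-neighborhood $\mathcal V$ of $A_0$ in*

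$$\mathcal A=\{A\in\mathcal M(a,b): A=A_0\text{ on }U\}$$

*such that the following holds for all $A\in\mathcal V$.*

*a) If $g$ is compatible and $\|g-F(A)\|_{C^N}\le\varepsilon$, there is a scalar function $\beta\in C^l(\mathbb R^d)$, vanishing outside $U$, with $|\beta|\le1/2$ and*

$$F((1+\beta)A)=g,\qquad \|\beta\|_{C^l}\le L\,\|g-F(A)\|_{C^N}^{\theta}.$$

*b) For $g=F(A_0)$ such a function exists with $\|\beta\|_{C^l}\le L\,\|F(A)-F(A_0)\|_{H^{-1/2}}^{\theta}$.*

By unique continuation, condition (V) holds on the interior surfaces to which we apply the theorem. It therefore does not appear in our main result.

A *classical design* is a pair $(\alpha,A)$, where $\alpha$ is the characteristic function of a measurable set and $A=(\alpha a+(1-\alpha)b)I$. A *relaxed design* is a limit of classical ones in the product of the weak-* topology and the H-topology. By the theorem of Murat–Tartar and Lurie–Cherkaev (see Tartar, 1985; Allaire, 2002, Ch. 2), the relaxed designs are exactly the measurable pairs with values a.e. in the following compact set $\mathcal G$. It consists of $(0,bI)$, $(1,aI)$, and the pairs with $0<\alpha<1$ for which the eigenvalues of $A$ satisfy $\lambda^-\le\lambda_i\le\lambda^+$ and

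$$\sum_i\frac1{\lambda_i-a}\le\frac1{\lambda^--a}+\frac{d-1}{\lambda^+-a},\qquad \sum_i\frac1{b-\lambda_i}\le\frac1{b-\lambda^-}+\frac{d-1}{b-\lambda^+}.$$

Here $\lambda^-$ and $\lambda^+$ are the harmonic and arithmetic means of $a,b$ with weights $\alpha,1-\alpha$.

We call a relaxed design *strict* on an open set $V$ if $A\in C^\infty(V)$ and the design maps each compact subset of $V$ into a compact subset of $\operatorname{int}\mathcal G$.

THEOREM 1.2 (on exact relaxation) *Let a relaxed design $(\alpha_0,A_0)$ be strict on some collar. Let $\varphi_1,\dots,\varphi_m\in H^{1/2}(\partial\Omega)$ be arbitrary. Then every neighborhood of $(\alpha_0,A_0)$ contains a classical design $(\alpha,A)$ with*

$$\Lambda_A\varphi_j=\Lambda_{A_0}\varphi_j\quad(j=1,\dots,m),\qquad \int_\Omega\alpha\,dx=\int_\Omega\alpha_0\,dx .$$

The collar may be arbitrarily thin, and nothing is required of the relaxed design outside it.

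The closest earlier results concern special voltages or finite-dimensional data. Coated spheres (Hashin and Shtrikman, 1962) and coated ellipsoids (Tartar, 1985) reproduce a constant tensor exactly for affine voltages. Ammari, Kang, Lee and Lim (2013) use concentric coatings to cancel finitely many polarization tensors. Chesnel, Hyvönen and Staboulis (2015) construct perturbations invisible to finitely many point electrodes. For a single state, equations with a two-valued coefficient can be treated by convex integration (Astala, Faraco and Székelyhidi, 2008). When $m>d$, however, the gradients of the states are linearly dependent at every point, so a general error in the fluxes cannot be absorbed by a pointwise change of $A$. We are not aware of an earlier exact relaxation result for an arbitrary finite family of voltages.

Our proof replaces the Lyusternik condition by a property of the second variation: every abnormal multiplier of a model problem gives a form of infinite index (Section 2). It follows that a small weak inclusion can produce any sufficiently small symmetric multipole response. A layer of such inclusions removes most of a given residual (Section 3), and a sequence of layers removes all of it (Section 4). The passage from almost covering to covering follows the idea of Theorem 2.3 in Dmitruk (2005). The use of successive corrections to keep the equalities in a relaxation theorem also comes from Dmitruk (1976, 2005).

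## 2. Covering for a quadratic model

Write $(E,E')_A=\int_\Omega AE\cdot E'\,dx$. Let $\Gamma_A$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$ for this scalar product.

LEMMA 2.1 *Let $|\beta|\le1/2$, $u=\Pi_A\varphi$, $w=\Pi_A\psi$ and $z=\Pi_{(1+\beta)A}\varphi-u$. Then $\|\nabla z\|_A\le2\|\beta\nabla u\|_A$ and*

$$\langle(\Lambda_{(1+\beta)A}-\Lambda_A)\varphi,\psi\rangle=(\beta\nabla u,\nabla w)_A-(\Gamma_A\beta\nabla u,\beta\nabla w)_A+R,$$

*where $|R|\le2\|\beta\|_\infty\|\beta\nabla u\|_A\|\beta\nabla w\|_A$.*

*Proof.* The equations for $u$ and $u+z$ give $\nabla z=-\Gamma_A\beta\nabla u-\Gamma_A\beta\nabla z$, which implies the first estimate. Since $(\nabla z,\nabla w)_A=0$, the left side of the formula equals $(\beta\nabla u+\beta\nabla z,\nabla w)_A$. Substitute the expression for $\nabla z$. ■

The model problem consists of these two terms for the Laplacian in $\mathbb R^d$. Let $\mathcal P_n$ be the space of harmonic polynomials of degree at most $n$ that vanish at $0$. Let $\mathcal S_n$ be the space of symmetric bilinear forms on $\mathcal P_n$, with a fixed Euclidean norm. Let $\Gamma_0$ be the orthogonal projection of $L^2(\mathbb R^d)^d$ onto the closure of $\nabla C_c^\infty$. It is the convolution with $\nabla^2G$, where $G$ is the fundamental solution of $\Delta$. For $\omega\in C_c^\infty(B_1)$ define elements of $\mathcal S_n$ by

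$$\Phi_1(\omega)(P,Q)=\int\omega\,\nabla P\cdot\nabla Q,\qquad \Phi_2(\omega)(P,Q)=\int\Gamma_0(\omega\nabla P)\cdot\omega\nabla Q .$$

Let $\mathcal E_\nu$ be the space of those $\omega\in C_c^\infty(B_1)$ that are orthogonal to all polynomials of degree at most $\nu$.

LEMMA 2.2 *Let $\lambda\ne0$ be a linear functional on $\mathcal S_n$ with $\lambda\Phi_1=0$. Then, for every $\nu$, the quadratic form $\lambda\Phi_2$ is negative definite on subspaces of $\mathcal E_\nu$ of arbitrarily large dimension.*

*Proof.* Diagonalizing $\lambda$, write $\lambda(S)=\sum_j\lambda_jS(P_j,P_j)$ with linearly independent $P_j$ and nonzero $\lambda_j$. The matrix polynomial

$$H(x,y)=\sum_j\lambda_j\nabla P_j(x)\otimes\nabla P_j(y)$$

is not zero, and $\lambda\Phi_1=0$ means that $\operatorname{tr}H(x,x)=0$. In the sense of distributions,

$$\lambda\Phi_2(\omega)=\iint\nabla^2G(x-y):H(x,y)\ \omega(x)\omega(y)\,dx\,dy. \tag{1}$$

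*The leading term on the diagonal.* Expand $H(y+z,y)$ in powers of $z$. Let $H^y(z)$ be the homogeneous part of the lowest degree $s$ that is not identically zero in $(y,z)$. Then $H^y\ne0$ for $y$ in a dense open set. We claim that, for such $y$,

$$H^y=\nabla^2h,\qquad h\text{ a homogeneous harmonic polynomial of degree }s+2 .$$

If $s=0$, this holds because $H(y,y)$ is symmetric and traceless.

Let $s\ge1$. The columns of $H$ are curl-free and divergence-free in $x$, and its rows are curl-free in $y$. In the variables $(y,z)$ the operators $\partial_x,\partial_y$ become $\partial_z,\ \partial_y-\partial_z$. Taking the terms of degree $s-1$, we obtain the same three properties for $H^y$ in the variable $z$. Thus $H^y_{ik}=\partial_if_k$ with $f_k$ homogeneous of degree $s+1$, and the polynomials $\partial_jf_k-\partial_kf_j$ are constant. Being homogeneous of degree $s$, they vanish, so $f=\nabla h$. Likewise $\Delta h$ is constant, hence zero. This proves the claim.

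The identity $H(x,y)=H(y,x)^T$ gives $H^y(z)=H^y(-z)^T$. Hence $\nabla^2h$ is even.

*The change of sign.* Consider the even distribution $K=\nabla^2G:\nabla^2h$ and the form

$$\kappa(\omega)=\iint K(\xi-\xi')\,\omega(\xi)\omega(\xi')\,d\xi\,d\xi',\qquad\omega\in C_c^\infty(\mathbb R^d).$$

Away from zero, $\nabla^2G$ is a nonzero multiple of $|z|^{-d}I-d\,|z|^{-d-2}z\otimes z$. Euler's identity therefore gives

$$K(z)=c\,h(z)|z|^{-d-2}\quad(z\neq0),\qquad c\ne0 .$$

If $K$ were smooth at zero, it would be a homogeneous polynomial of degree $s-d$. This is impossible, because on the unit sphere $h$ is orthogonal to all polynomials of degree less than $s+2$. By elliptic regularity, $\Delta^{2k}K\ne0$ for every $k$.

Fix $k$ with $2k>\max(s,\nu)$. The form $\chi\mapsto\kappa(\Delta^k\chi)$ has the nonzero even kernel $\Delta^{2k}K$, so it is nonzero at some $\chi\in C_c^\infty(\mathbb R^d)$. On the other hand, $K$ depends on $h$ linearly and equivariantly under rotations, and the average of $h$ over rotations is zero. So the average of $\kappa(\Delta^k\chi)$ over all rotations of $\chi$ is zero. After a rotation, $\omega^y=\Delta^k\chi$ satisfies $\kappa(\omega^y)<0$.

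*Concentration.* Take any finite number of distinct points $y\in B_1$ with $H^y\neq0$. For small $\rho$, the functions $\omega^y((x-y)/\rho)$ belong to $\mathcal E_\nu$. The distribution $\nabla^2G$ is homogeneous of degree $-d$, and

$$H(y+\rho\xi,y+\rho\xi')=\rho^sH^y(\xi-\xi')+O(\rho^{s+1})$$

locally in $C^\infty$. By (1), the value of $\lambda\Phi_2$ on each of these functions is $\rho^{d+s}(\kappa(\omega^y)+O(\rho))$. The mixed terms are $O(\rho^{2d+2k})$, since the kernel in (1) is smooth off the diagonal and the moments of $\omega^y$ of order less than $2k$ vanish. For small $\rho$ the form is thus negative definite on the span of these functions. ■

We use the following known result (Agrachev and Sachkov, 2004, Lemma 20.8).

LEMMA 2.3 *Let $Q$ be a quadratic mapping from a finite-dimensional space to $\mathbb R^r$. If the negative index of $\lambda Q$ is at least $r$ for every covector $\lambda\neq0$, then $Q$ has a zero at which its derivative is onto.*

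THEOREM 2.1 *For all $n$ and $\nu$ there is a continuous mapping $S\mapsto(\omega'[S],\omega''[S])$ from the closed unit ball of $\mathcal S_n$ to a finite-dimensional subspace of $\mathcal E_\nu\times C_c^\infty(B_1)$ such that*

$$\Phi_1(\omega''[S])-\Phi_2(\omega'[S])=S .$$

*Proof.* Let $r$ be the codimension of the range of $\Phi_1$. The case $r=0$ is trivial. Otherwise, for each unit $\lambda$ annihilating this range, Lemma 2.2 gives an $r$-dimensional negative subspace of $\mathcal E_\nu$. It stays negative for nearby $\lambda$. By compactness, finitely many of these subspaces serve for all $\lambda$.

Apply Lemma 2.3 on their sum to $\Phi_2$ modulo the range of $\Phi_1$. We obtain a zero of $\Phi(\omega',\omega'')=\Phi_1(\omega'')-\Phi_2(\omega')$ at which the derivative is onto. The implicit function theorem, applied on a finite-dimensional subspace, gives a continuous right inverse near $0\in\mathcal S_n$. Rescale it using $\Phi(\tau\omega',\tau^2\omega'')=\tau^2\Phi(\omega',\omega'')$. ■

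## 3. Almost covering

Let $A_0$ and $\varphi_j$ be as in Theorem 1.1. Fix an integer $n_0\ge1$ and a number $c_*>0$. Denote by $J_xv$ the vector of all derivatives of $v$ at $x$ of orders $0,\dots,n_0$.

DEFINITION 3.1 *A field $A\in\mathcal M(a/2,2b)$ is $\delta$-admissible if $A=A_0$ on $\{t<2\delta\}$ and the functions $u_0=1$, $u_j=\Pi_A\varphi_j$ satisfy*

$$\Big|J_x\sum_{j=0}^mc_ju_j\Big|\ge c_*|c|\qquad\text{for all } x\in\Sigma_\delta,\ c\in\mathbb R^{m+1}. \tag{2}$$

We choose the parameters in the following order. First put

$$n_1=3n_0+2d+1,\qquad n=3n_1+d+2,\qquad k_0=3n_1+3d/2 .$$

Then take any integer $p\ge6k_0+8$ and put

$$\nu=p+d+3,\qquad\rho=\delta^3,\qquad\eta=\delta^{p/2-k_0},\quad\text{so that}\quad\eta^2=\delta^p\rho^{-2n_1-d}.$$

In this section $A$ is $\delta$-admissible and $\delta$ is sufficiently small. The constants $C$ and the bound on $\delta$ may depend on $p$ and the other fixed data, but not on $A$. The constants do not depend on $\delta$.

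Let $w=\Pi_A\psi$, where $\psi$ is smooth and $|w|\le1$ on $\Omega_{\delta/2}$. The states $u_j$ are bounded by the maximum principle. Interior estimates give, for $v=w$ and for $v=u_j$,

$$|\nabla^kv|\le C_k\delta^{-k}\qquad\text{on }\{|t-\delta|\le\delta/4\}. \tag{3}$$

Let $Y$ be a maximal $\delta^2$-separated subset of $\Sigma_\delta$. It has at most $C\delta^{-2d}$ points. For an $m$-tuple $s$ of distributions supported on $\Sigma_\delta$, define its *defect* $D(s)$ as the collection of numbers

$$D_j=s_j(1),\qquad D_{ij}=s_j(u_i)-s_i(u_j).$$

A single inclusion obeys conservation and reciprocity. We must therefore split a source into local parts with zero defect.

LEMMA 3.1 *Let $\mu_1,\dots,\mu_m$ be measures on $\Sigma_\delta$ with*

$$\|\mu_j\|\le\delta^p,\qquad|D(\mu)|\le\delta^{p+n_0+2}. \tag{4}$$

*Then there are symmetric bilinear forms*

$$S_y(v,w)=\sum_{1\le|\gamma|,|\gamma'|\le n_1}c^y_{\gamma\gamma'}\,\partial^\gamma v(y)\,\partial^{\gamma'}w(y),\qquad|c^y_{\gamma\gamma'}|\le C\delta^p,\quad y\in Y, \tag{5}$$

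*such that $\big|\int w\,d\mu_j-\sum_yS_y(u_j,w)\big|\le C\delta^{p+2}$ for all $j$ and all $w$ as above.*

*Proof.* By (2), at each $y$ there are linear functionals $\ell^y_0,\dots,\ell^y_m$ of the jet $J_y$, of norm at most $1/c_*$, with $\ell^y_i(u_k)=\delta_{ik}$. For any defect $D$, the tuple

$$e^y_j(D)=D_j\ell_0^y+\tfrac12\sum_{i=1}^mD_{ij}\ell_i^y$$

has defect $D$.

Partition $\Sigma_\delta$ into Borel cells, the cell of $y$ lying in $B(y,\delta^2)$. Let $\mu^y$ be the restriction of $\mu$ to this cell. Join two points of $Y$ if their distance is at most $2\delta^2$. This graph has bounded degree, and it is connected because $\Sigma_\delta$ is connected. Choose a spanning tree with root $o$.

Let $D^y$ be the sum of $D(\mu^{y'})$ over $y'=y$ and all descendants of $y$. Then $|D^y|\le C\delta^p$ and $D^o=D(\mu)$. Put

$$s^y=\mu^y-e^y(D^y)+\sum_{y'\text{ a child of }y}e^{y'}(D^{y'}).$$

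Then $D(s^y)=0$ and $\sum_ys^y=\mu-e^o(D(\mu))$. By (3) and (4), the last term contributes at most $C\delta^{p+2}$ when applied to $w$.

Now define, with $i,j$ running from $1$ to $m$,

$$\widetilde S_y(v,w)=\sum_j\big(\ell^y_j(v)s^y_j(w)+\ell^y_j(w)s^y_j(v)\big)-\sum_{i,j}\ell^y_i(v)\ell^y_j(w)\,s^y_i(u_j).$$

Since $D(s^y)=0$, this form is symmetric, vanishes when one argument is constant, and satisfies $\widetilde S_y(u_j,w)=s_j^y(w)$. We have $|s_i^y(u_j)|\le C\delta^p$, so its norm on $C^{n_0}(\overline B(y,2\delta^2))$ is at most $C\delta^p$.

Let $\pi v$ be the Taylor polynomial of degree $n_1$ at $y$, and set $S_y(v,w)=\widetilde S_y(\pi v,\pi w)$. This has the form (5). For the functions in (3), on the same ball,

$$\|v\|_{C^{n_0}}\le C\delta^{-n_0},\qquad\|v-\pi v\|_{C^{n_0}}\le C\delta^{n_1+1-2n_0}.$$

Replacing all $\widetilde S_y$ by $S_y$ thus causes an error of at most $C\delta^{p+n_1+1-3n_0-2d}=C\delta^{p+2}$. ■

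LEMMA 3.2 *For each form (5) there are smooth functions $\beta'_y,\beta''_y$ supported in $B(y,C\rho)$, with $C^k$-norms at most $C_k\rho^{-k}$, that have the following properties. The function $\beta_y'$ is orthogonal to the polynomials of degree at most $\nu$, and the form*

$$T_y(v,w)=\eta^2\big[(\beta''_y\nabla v,\nabla w)_A-(\Gamma_A\beta'_y\nabla v,\beta'_y\nabla w)_A\big]$$

*satisfies $|T_y(u_j,w)-S_y(u_j,w)|\le C\delta^{p+2+2d}$ for all $j$ and all $w$ as above.*

*Proof.* Put $M=A_0(y)^{1/2}$ and $x=y+\rho M\xi$. In the variable $\xi$ the coefficient becomes $\hat A=M^{-1}AM^{-1}$, and the energy acquires the factor $\rho^{d-2}\det M$. As $\delta\to0$, the rescaled domains exhaust $\mathbb R^d$. The fields $\hat A$ remain uniformly bounded and elliptic, and $\hat A=I+O(\rho)$ locally in $C^\infty$.

The corresponding projections $\hat\Gamma$, composed with restriction and extension by zero, converge strongly to $\Gamma_0$. Indeed, they are uniformly bounded, so it suffices to test them on the dense set of fields $\nabla z+E$, where $z,E$ are smooth and compactly supported and $\operatorname{div}E=0$. For small $\delta$ we have $\hat\Gamma\nabla z=\nabla z$ and $\hat\Gamma E=\hat\Gamma(E-\hat A^{-1}E)\to0$. The convergence is uniform in $A$ and $y$.

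Let $\mathcal J$ be the space of polynomials $P(\xi)$ of degree at most $n$ with $P(0)=0$ and $\operatorname{div}(\hat A\nabla P)=O(|\xi|^{n-1})$. It is the kernel of a linear mapping into the polynomials of degree at most $n-2$, and this mapping is $O(\rho)$-close to the surjective mapping $\Delta$. Hence there is an isomorphism $\iota:\mathcal P_n\to\mathcal J$ with $\iota=\mathrm{id}+O(\rho)$.

For $\|S\|\le1$ take $\beta_y'(x)=\omega'[S](\xi)$ and $\beta''_y(x)=\omega''[S](\xi)$ from Theorem 2.1. Define elements of $\mathcal S_n$ by

$$\Psi(S)=\frac{T_y(\iota\,\cdot,\iota\,\cdot)}{\eta^2\rho^{d-2}\det M},\qquad S^*=\frac{S_y(\iota\,\cdot,\iota\,\cdot)}{\eta^2\rho^{d-2}\det M}.$$

The mapping $\Psi$ is continuous. All the functions involved lie in fixed finite-dimensional spaces, so $\Psi(S)\to S$ uniformly as $\delta\to0$. By (5), the numerator of $S^*$ has norm at most $C\delta^p\rho^{-2n_1}$, whence $\|S^*\|\le C\rho^2$.

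For small $\delta$, the mapping $S\mapsto S-\Psi(S)+S^*$ therefore takes the unit ball into itself. Choose a fixed point by Brouwer's theorem. For this choice, $T_y=S_y$ on $\mathcal J\times\mathcal J$.

For $v=u_j$ or $v=w$, let $\hat v$ be the Taylor polynomial of $v-v(y)$ of degree $n$ at $y$. It belongs to $\mathcal J$, so

$$S_y(u_j,w)=S_y(\hat u_j,\hat w)=T_y(\hat u_j,\hat w).$$

On $B(y,C\rho)$ we have $|\nabla v|\le C\delta^{-1}$ and $|\nabla(v-\hat v)|\le C\delta^{2n-1}$. Hence

$$|T_y(u_j,w)-T_y(\hat u_j,\hat w)|\le C\eta^2\rho^d\delta^{2n-2}=C\delta^{p+2+2d}.\qquad■$$

THEOREM 3.1 *Let $\delta$ be sufficiently small, let $A$ be $\delta$-admissible, and let $\mu$ satisfy (4). Then there is a smooth $\beta$ supported in $\{|t-\delta|<\delta/4\}$, with $|\beta|\le1/2$, such that for all $l$, all $j$ and all $\psi\in C^\infty(\partial\Omega)$, with $w=\Pi_A\psi$,*

$$\|\beta\|_{C^l}\le C_l\,\delta^{p/2-k_0-3l}, \tag{6}$$

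$$\Big|\langle(\Lambda_{(1+\beta)A}-\Lambda_A)\varphi_j,\psi\rangle-\int w\,d\mu_j\Big|\le\delta^{p+1}\sup_{\Omega_{\delta/2}}|w|, \tag{7}$$

$$\|\Pi_{(1+\beta)A}\psi-w\|_{C^{n_0}(\{t\le\delta/2\})}\le\delta\sup_{\Omega_{\delta/2}}|w|. \tag{8}$$

*Proof.* Put $\beta=\sum_y(\eta\beta_y'+\eta^2\beta_y'')$. The summands have disjoint supports, which gives (6). By homogeneity it suffices to prove (7) and (8), with the supremum replaced by $1$, when $|w|\le1$ on $\Omega_{\delta/2}$.

By Lemma 2.1 and (3), the first term in (7) equals

$$\sum_yT_y(u_j,w)+\eta\sum_y(\beta'_y\nabla u_j,\nabla w)_A-\eta^2\sum_{y\ne y'}(\Gamma_A\beta'_y\nabla u_j,\beta'_{y'}\nabla w)_A+O(\eta^3\delta^{-2}).$$

The first sum is $\int w\,d\mu_j+O(\delta^{p+2})$ by Lemmas 3.1 and 3.2. The remainder is $O(\delta^{p+2})$ because $p\ge6k_0+8$.

In the second sum, the moments of $\beta'_y$ allow us to subtract from $A_0\nabla u_j\cdot\nabla w$ its Taylor polynomial of degree $\nu$. Each term is at most $C\rho^d(\rho/\delta)^{\nu+1}\delta^{-2}$, so the sum is $O(\delta^{2\nu})$.

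In the third sum write $\Gamma_A\beta_y'\nabla u_j=\nabla z$. Then $\|\nabla z\|_{L^2}\le C\rho^{d/2}\delta^{-1}$, and $\operatorname{div}(A_0\nabla z)=0$ in $B(y',\delta^2/2)$. Hence $|\nabla^{k+1}z|\le C_k\delta^{-2k-1}$ on $B(y',C\rho)$. Using the moments of $\beta'_{y'}$, we bound each term by $C\rho^d(\rho/\delta^2)^{\nu+1}\delta^{-2}$. There are at most $C\delta^{-4d}$ terms, so the sum is $O(\delta^{\nu-1-d})=O(\delta^{p+2})$.

The total error is $O(\delta^{p+2})$, which proves (7) for small $\delta$.

Finally, let $z$ be the difference in (8). It vanishes on $\partial\Omega$ and solves $\operatorname{div}(A_0\nabla z)=0$ in $\{t<3\delta/4\}$. Lemma 2.1 gives $\|\nabla z\|_{L^2}\le C\eta\delta^{-1}$. Elliptic estimates up to the boundary bound the left side of (8) by $C\eta\delta^{-n_0-d/2}$. This is at most $\delta$, because $\eta\le\delta^{2k_0+4}$. ■

## 4. From almost covering to a nonlocal covering

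*Proof of Theorem 1.1.* **The neighborhood.** By (V) and compactness, there are $n_0$ and $c_*$ such that the states of $A_0$ satisfy the inequality in (2), with $3c_*$ in place of $c_*$, at all points near $\partial\Omega$.

For $A\in\mathcal A$, the difference $\Pi_A\varphi_j-\Pi_{A_0}\varphi_j$ solves the homogeneous equation in $U$ and vanishes on $\partial\Omega$. Thus, for every $k$,

$$\|\Pi_A\varphi_j-\Pi_{A_0}\varphi_j\|_{C^k(\{t\le t_0/2\})}\le C_k\|\Pi_A\varphi_j-\Pi_{A_0}\varphi_j\|_{L^2}. \tag{9}$$

Hence there is an H-neighborhood $\mathcal V$ such that, for $A\in\mathcal V$, the inequality in (2) holds with $2c_*$ in a fixed smaller collar.

Choose an integer $p\ge6k_0+8$ with $p/2-k_0-3l\ge\theta p$. Put $q=p+n_0+3$ and $N=q+2$. Let $A\in\mathcal V$, $r=g-F(A)$ and $\tau=\|r\|_{C^N}$. We may assume $0<\tau\le\varepsilon\le1$.

**The residual as an interior source.** There are functions $f_j$ with

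$$\langle r_j,\psi\rangle=\int_\Omega f_j\,\Pi_A\psi\,dx,\qquad|f_j|\le C\tau\,t^q. \tag{10}$$

To construct them, use normal coordinates $(x',t)$ and put $Z=\chi(t)\sum_{i=1}^{q+1}t^iz_i(x')$, where the cutoff $\chi$ equals $1$ near $0$ and vanishes for $t\ge t_0/2$. Choose $z_1$ so that the conormal derivative of $Z$ is $r_j$. The boundary is noncharacteristic, so we can choose $z_2,\dots,z_{q+1}$ successively to cancel the coefficients of $t^0,\dots,t^{q-1}$ in $f_j=\operatorname{div}(A_0\nabla Z)$.

Each $z_i$ is obtained from $r_j$ by a differential operator of order at most $i-1$. This gives the bound in (10). The identity follows from Green's formula, since $Z\in H_0^1$ and $A=A_0$ on its support.

**The iteration.** Fix $C_1$ so that $\|f_j\|_{L^1}\le C_1\tau/2$, and put

$$\delta_0=(C_1\tau)^{1/p},\qquad\delta_k=4^{-k}\delta_0 .$$

By the choice of $\varepsilon$ we can make $\delta_0$ as small as required, independently of $A$.

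We construct $A^0=A$ and $A^{k+1}=(1+\beta_k)A^k$, where $\beta_k$ comes from Theorem 3.1 with $\delta=\delta_k$. For smooth $\psi$ write $w^k=\Pi_{A^k}\psi$ and

$$r_j^k(\psi)=\int_{\Omega_{\delta_k}}f_jw^0\,dx-\langle(\Lambda_{A^k}-\Lambda_A)\varphi_j,\psi\rangle .$$

We maintain the estimate

$$|r_j^k(\psi)|\le\tfrac12\delta_k^p\sup_{\Omega_{\delta_k}}|w^0|. \tag{11}$$

It holds for $k=0$. Suppose that $\beta_0,\dots,\beta_{k-1}$ have been constructed and that (11) holds.

The supports of the $\beta_i$ are disjoint and lie in $\{t>3\delta_k\}$. So $A^k\in\mathcal M(a/2,2b)$, and $A^k=A_0$ on $\{t<2\delta_k\}$. By (8), the jets of the states on $\Sigma_{\delta_k}$ have changed by at most $C\sum_i\delta_i$. Thus $A^k$ is $\delta_k$-admissible.

By the maximum principle, the supremum of the modulus of a solution over $\Omega_\delta$ equals its maximum over $\Sigma_\delta$. For $\delta\le\delta_k$, estimate (8) shows that step $i<k$ changes this supremum by a factor between $1-\delta_i$ and $1+\delta_i$. Therefore

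$$\tfrac12\sup_{\Omega_\delta}|w^0|\le\sup_{\Omega_\delta}|w^k|\le2\sup_{\Omega_\delta}|w^0|,\qquad0<\delta\le\delta_k. \tag{12}$$

It follows that $|r_j^k(\psi)|\le\delta_k^p\max_{\Sigma_{\delta_k}}|w^k|$. The Hahn–Banach and Riesz theorems give measures $\mu_j$ on $\Sigma_{\delta_k}$ with

$$r_j^k(\psi)=\int w^k\,d\mu_j,\qquad\|\mu_j\|\le\delta_k^p .$$

The defect of $\mu$ with respect to the states of $A^k$ consists of the numbers $r_j^k(1)$ and $r_j^k(\varphi_i)-r_i^k(\varphi_j)$. Both $r$ and $F(A^k)-F(A)$ are compatible. Hence only the part of the integral (10) over $\{t<\delta_k\}$ contributes to these numbers, and

$$|D(\mu)|\le C\delta_k^q\le\delta_k^{p+n_0+2}.$$

Theorem 3.1 now provides $\beta_k$. From (7), (10) and (12),

$$|r_j^{k+1}(\psi)|\le(2\delta_k^{p+1}+C\delta_k^q)\sup_{\Omega_{\delta_{k+1}}}|w^0|\le\tfrac12\delta_{k+1}^p\sup_{\Omega_{\delta_{k+1}}}|w^0|$$

if $\delta_0$ is small. This completes the induction.

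**The limit.** By (6), the series $\beta=\sum_k\beta_k$ converges in $C^l(\mathbb R^d)$, and

$$\|\beta\|_{C^l}\le C\delta_0^{\theta p}=L\tau^\theta .$$

The fields $A^k$ converge uniformly to $(1+\beta)A$. Since $|w^0|\le\|\psi\|_\infty$, passing to the limit in (11) gives $F((1+\beta)A)-F(A)=r$. This proves a).

For b), apply a) with an exponent $\theta'\in(\theta,1/2)$. By (9), $F(A)-F(A_0)$ is bounded in every $C^k$ for $A\in\mathcal A$, and it tends to zero in $C^N$ as $A\to A_0$. Interpolation gives

$$\|F(A)-F(A_0)\|_{C^N}\le C\|F(A)-F(A_0)\|_{H^{-1/2}}^{\theta/\theta'}.$$

It remains to shrink $\mathcal V$ so that the left side is at most $\varepsilon$. ■

## 5. Application

We first show that a linear estimate cannot hold in Theorem 1.1, even if matrix-valued corrections are allowed.

EXAMPLE 5.1 Let $A_0=I$ and $\zeta=x_1+ix_2$. Take as voltages the real and imaginary parts of $\zeta,\zeta^2,\zeta^3$. Condition (V) holds. Extend the pairing complex-bilinearly and put

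$$\mathcal Q(A)=3\langle\Lambda_A\zeta^2,\zeta^2\rangle-4\langle\Lambda_A\zeta,\zeta^3\rangle .$$

The first variation of $\langle\Lambda_Au,w\rangle$ at $I$, for harmonic $u,w$, is $\int(A-I)\nabla u\cdot\nabla w$. Since $3\nabla\zeta^2\otimes\nabla\zeta^2=4\nabla\zeta\otimes\nabla\zeta^3$, we get

$$\mathcal Q(A)-\mathcal Q(I)=O(\|A-I\|_\infty^2).$$

Every symmetric matrix has the form $\langle r_j,\varphi_i\rangle$ with $r$ smooth and compatible. For a suitable $r$, the equation $F(A)=F(I)+\tau r$ therefore forces $\|A-I\|_\infty\ge c\sqrt\tau$ for small $\tau>0$. So the Lyusternik condition fails, and assertion a) is false for $\theta>1/2$.

To apply Theorem 1.1 to arbitrary voltages, we use it in a smooth subdomain $O\Subset\Omega$ with connected boundary. This rests on two remarks.

**Remarks.** 1) By linearity, we may always assume that $1,\varphi_1,\dots,\varphi_m$ are linearly independent. Suppose that $A_0$ is smooth in a connected open set containing $\partial O$ and a collar of $\Omega$. A solution that vanishes to infinite order at a point of this set vanishes throughout it (Aronszajn, 1957), and so has zero trace on $\partial\Omega$. Hence (V) holds on $\partial O$.

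2) Suppose that we change the coefficient inside $O$ and preserve the currents on $\partial O$ for the traces of the states. Then the new solutions in $O$ join the old ones outside $O$ to form solutions in $\Omega$. The states outside $O$, and the value of $F$, do not change.

THEOREM 5.1 *Let $\sigma\in C^\infty(\overline\Omega)$ be positive, let $\varphi_1,\dots,\varphi_m\in H^{1/2}(\partial\Omega)$, let $B\Subset\Omega$ be a ball, and let $l\ge0$ be an integer. Then there are scalar conductivities $\tilde\sigma\ne\sigma$, equal to $\sigma$ outside $B$ and arbitrarily close to it in $C^l$, with $F(\tilde\sigma I)=F(\sigma I)$.*

*Proof.* Take $0<a<\min\sigma$ and $b>\max\sigma$. Let $\chi\in C_c^\infty(B)$ be nonzero and vanish on a collar of $B$. Apply Theorem 1.1 b) in $B$ to $A=(\sigma+s\chi)I$, and put $\tilde\sigma=(1+\beta)(\sigma+s\chi)$. Then $\tilde\sigma\to\sigma$ in $C^l$ as $s\to0$. For $s\ne0$ we have $\tilde\sigma\ne\sigma$ wherever $\chi\ne0$. ■

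Thus no smooth conductivity is determined, even among its small $C^l$-perturbations, by finitely many complete pairs of Cauchy data.

## 6. A relaxation theorem

*Proof of Theorem 1.2.* Let the design be strict on $\{t<t_0\}$, and put $u_j=\Pi_{A_0}\varphi_j$. Set $O_0=\emptyset$ and $O_k=\Omega_{2^{-k}t_0}$ for $k\ge1$. Fix a metric for the topology of relaxed designs and a number $\varepsilon>0$.

We construct relaxed designs $(\alpha_k,A_k)$, $k\ge1$, with the following properties:

1. The design is classical on $O_k$ and agrees with the preceding one on $O_{k-1}$.
2. Outside $O_{k+1}$ it equals $(\alpha_0,A_0)$, and its states equal $u_j$.
3. $\int\alpha_k=\int\alpha_0$, and its distance from the preceding design is less than $2^{-k}\varepsilon$.

Suppose that $(\alpha_{k-1},A_{k-1})$ is given. Take a sequence of classical designs converging to it. Use them on $O_k\setminus\overline O_{k-1}$ and keep the given design elsewhere. By compactness and locality, the resulting designs $(\alpha^i,A^i)$ also converge to $(\alpha_{k-1},A_{k-1})$.

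Apply Theorem 1.1 b) in $O_{k+1}$, with the reference field $A_{k-1}$, the voltages $u_j|_{\partial O_{k+1}}$, and a collar whose closure misses $\overline O_k$. In this collar the reference field is $A_0$ and its states are $u_j$. So the smoothness assumptions hold, and (V) holds by Remark 1. For large $i$ we obtain functions $\beta^i$, vanishing outside $O_{k+1}\setminus O_k$ and tending uniformly to zero. By Remark 2, the states of $(1+\beta^i)A^i$ equal $u_j$ outside $O_{k+1}$.

To restore the volume, add a constant $c^i$ to $\alpha^i$ on $O_{k+1}\setminus O_k$. Weak-* convergence gives $c^i\to0$. On this shell the original design takes values in a compact subset of $\operatorname{int}\mathcal G$. The corrected pairs are therefore relaxed designs for large $i$. They still converge to $(\alpha_{k-1},A_{k-1})$, because the corrections tend to zero uniformly. Take one of them, with $i$ large enough, as $(\alpha_k,A_k)$.

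The sequence so constructed stabilizes on every $O_k$. Hence it converges a.e. to a classical design $(\alpha,A)$, at distance at most $\varepsilon$ from $(\alpha_0,A_0)$. The equalities $F(A_k)=F(A_0)$ and $\int\alpha_k=\int\alpha_0$ pass to the limit. ■

Since convergence a.e. implies H-convergence, the phase used in each shell can be taken to be the intersection of that shell with a finite union of cubes. The interfaces then accumulate only at $\partial\Omega$.

If the design is strict everywhere, no assumption on the boundary is needed.

THEOREM 6.1 *Let $V\subset\mathbb R^d$, $d\ge2$, be any bounded open set, and let $(\alpha_0,A_0)$ be strict on $V$. Let $u_1,\dots,u_m\in H^1(V)$ solve $\operatorname{div}(A_0\nabla u_j)=0$. Then there are a classical design $(\alpha,A)$ on $V$ with $\int_V\alpha=\int_V\alpha_0$ and functions $v_j\in u_j+H^1_0(V)$ such that the fields $A\nabla v_j-A_0\nabla u_j$, extended by zero, are divergence-free in $\mathbb R^d$.*

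*Proof.* Cover almost all of $V$ by disjoint closed balls contained in $V$, and apply Theorem 1.2 in each ball. There $v_j$ and $u_j$ have the same Cauchy data, and hence the same energy. So the sum of the local differences $v_j-u_j$ converges in $H_0^1(V)$, and the sum of the divergence-free differences of the fluxes converges in $L^2$. ■

Every $\sigma\in(a,b)$ lies strictly between the two isotropic bounds of $\mathcal G$ for some $\alpha$. Indeed, these bounds are distinct for $0<\alpha<1$, and both decrease continuously from $b$ to $a$. This $\alpha$ can be chosen continuously in $\sigma$, so Theorem 1.2 applies to every smooth scalar conductivity with values in $(a,b)$. In particular, for any finite set of voltages there are infinitely many two-phase bodies that give exactly the currents of a homogeneous body of conductivity $\sigma\in(a,b)$.

The number of voltages has to be finite in general. In the disk, the full operator $\Lambda$ determines a measurable scalar conductivity bounded away from zero and infinity (Astala and Päivärinta, 2006). Thus no two-phase body reproduces such a constant $\sigma$ for all voltages. The requirement that the design be interior to $\mathcal G$ cannot simply be dropped either.

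EXAMPLE 6.1 Let $\alpha_0\in(0,1)$ be constant, let $A_0=\operatorname{diag}(\lambda^-,\lambda^+,\dots,\lambda^+)$ be a simple laminate, and let $\varphi=x_2$. Suppose that a classical design with conductivity $\sigma$ has the same volume and the same current. Its energy is then

$$\lambda^+|\Omega|=\int_\Omega\sigma|\nabla x_2|^2\,dx .$$

By the Dirichlet principle, its state is $x_2$. Equality of the currents now means that $\sigma-\lambda^+$, extended by zero, has zero derivative with respect to $x_2$ in $\mathbb R^d$. Hence $\sigma=\lambda^+$ a.e., which is impossible.

Two questions remain open here. We do not know whether Theorem 1.1 holds with $\theta=1/2$, or whether Theorem 1.2 holds for composites that are interior to $\mathcal G$ but only measurable in the collar.
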